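# A Square-Root Law for Neural Network Gaussian Processes Induced by Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of finite width can converge to a Gaussian process as its depth grows, provided that its hidden layers are summed through shortcuts. Zhang, Wang, and Fan introduced this limit for contracting layers, and stated that the smallest eigenvalue of its kernel on $N$ Gaussian inputs in $\mathbb R^d$ is $\Theta(d)$. We show that this order cannot be reached, and that the best possible order is $dN^{-1/2+o(1)}$. The upper bound holds for every width, every Lipschitz activation, and every law of the parameters under which the layers contract and their contributions decorrelate exponentially. It is matched by a ReLU network of width $2d+N^{o(1)}$ with independent layers. The upper bound also controls the whole spectrum. In particular, from dimension eight onward, such networks cannot produce any positive multiple of the kernel of a wide one-hidden-layer ReLU network.

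## I. INTRODUCTION

Gaussian processes give a tractable description of large random neural networks. Neal [2] and Lee *et al.* [3] obtained them by letting the width grow, so that the output becomes a sum of many independent terms. We write NNGP$^{(w)}$ for this neural network Gaussian process.

Zhang, Wang, and Fan [1] proposed that depth can play the same role. Their network has finite width, and its output adds up many hidden layers through shortcuts. Every layer is required to be *stable-pertinent*, which makes it a contraction, and the limit NNGP$^{(d)}$ comes from a central limit theorem under weak dependence. Their Theorem 3 states that the kernel has smallest eigenvalue $\Theta(d)$ on polynomially many Gaussian inputs. This is the order known for the tangent kernel of infinitely wide ReLU networks [4].

That statement meets an immediate obstacle. Contractions drawn i.i.d. from a fixed law forget their input [5], so the limiting kernel has rank at most one. This observation does not settle what the architecture can do. Stable-pertinence allows the contraction factors to approach one as the depth grows, and ReLU networks with weights of norm at most one approximate every 1-Lipschitz map [6], [7]. Moreover, sums of independent 1-Lipschitz functions can have smallest eigenvalue $\Theta(d)$. Can a better law of the parameters therefore recover the order $d$? If not, how close can it come?

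We show that the loss is a factor $N^{1/2+o(1)}$. Its cause is that all summands come from one chain of contractions, so the distance between any two inputs only decreases along the network. This confines all hidden features, over all layers, to a neighborhood of one subspace. In the other direction, we construct a contracting motion of $N$ points in dimension $N^{o(1)}$ whose coordinates explore $\mathbb R^N$ almost as fully as this constraint permits.

**Main Contributions.** We bound the whole spectrum of NNGP$^{(d)}$ uniformly in the width, the activation, and the law of the parameters (Theorem 1). We construct a narrow ReLU network that attains the resulting bound on the smallest eigenvalue up to a factor $N^{o(1)}$ (Theorem 2). Together these replace the estimate $\Theta(d)$ of [1] by the optimal order $dN^{-1/2+o(1)}$ (Theorem 3). We also show that the proposed symmetry between width and depth fails even after rescaling (Corollary 1).

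## II. PRELIMINARIES

We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The vector $\mathbf 1_A$ is the indicator of a set $A$, and $\mathbf 1$ is the all-ones vector. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and $\succeq$ is the positive semidefinite (PSD) order. The letter $C$ denotes absolute constants, and
$$\Lambda=\exp\sqrt{\ln N\,\ln\ln N}=N^{o(1)} .$$

For each $T$, consider a random network of width $n$ with shortcuts at layers $l_1<\dots<l_T$:
$$\boldsymbol z^0=\boldsymbol x,\qquad \boldsymbol z^l=\sigma(\mathbf W^l\boldsymbol z^{l-1}+\boldsymbol b^l),$$
$$y_\kappa(\boldsymbol x)=\frac{\mathbf 1^\top\boldsymbol z^{l_\kappa}(\boldsymbol x)}{\sqrt n},\qquad f_T(\boldsymbol x)=\frac1{\sqrt T}\sum_{\kappa=1}^T y_\kappa(\boldsymbol x).$$
With equal separations $l_{\kappa+1}-l_\kappa=\hbar$, this is the network of [1] with one output. The law of the parameters may depend on $T$, just as it depends on the width in NNGP$^{(w)}$. We call such a sequence of random networks a *family*.

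Fix distinct inputs $\mathcal D=\{\boldsymbol x_1,\dots,\boldsymbol x_N\}$, and let $\mathbf K_T$ be the covariance matrix of $(f_T(\boldsymbol x_i))_{i\in[N]}$. If $\mathbf K_T\to\mathbf K$ and the centered outputs converge in law to $\mathcal N(0,\mathbf K)$, then $\mathbf K$ is the NNGP$^{(d)}$ kernel of the family.

**Definition 1** (after [1]). Let $\sigma$ be $C_\sigma$-Lipschitz. A family is **stable-pertinent** if $C_\sigma\|(\mathbf W^l,\boldsymbol b^l)\|<1$ almost surely, for all $l$ and $T$.

In this case every layer is 1-Lipschitz. For $\boldsymbol x\ne\boldsymbol x'$, we therefore have
$$\xi_\kappa=\frac{y_\kappa(\boldsymbol x)-y_\kappa(\boldsymbol x')}{\|\boldsymbol x-\boldsymbol x'\|}\in[-1,1].$$

**Definition 2.** Let $\tau\ge1$. A stable-pertinent family is **$\tau$-admissible** on a set $\mathcal X$ if
$$\big|\mathrm{Cov}(\xi_\kappa^p,\xi_{\kappa+s}^p)\big|\le 2e^{-s/\tau},\qquad p=1,2,\tag{1}$$
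for all distinct $\boldsymbol x,\boldsymbol x'\in\mathcal X$, all $T$, and all $1\le\kappa<\kappa+s\le T$. We call $\tau$ the correlation length.

Condition (1) concerns only two inputs at a time. Since the covariances are at most one, any uniform exponential bound on them gives (1) for some $\tau$. The definition thus covers both settings that appear in [1].

1. *Mixing layers.* The central limit theorem in [1] rests on exponential $\beta$-mixing. If $(\xi_\kappa)$ has this property uniformly in $T$ and in the inputs, then (1) holds, because the covariance is at most twice the mixing coefficient.

2. *I.i.d. layers.* Suppose that the layers after the first are i.i.d. with a law independent of $T$. Put $\varrho^2=\mathbb E(C_\sigma\|\mathbf W^2\|)^2<1$. Then $\|\xi_\kappa\|_{L^2}\le\varrho^{\kappa-1}$, which gives (1). It also gives $\|f_T(\boldsymbol x)-f_T(\boldsymbol x')\|_{L^2}=\mathcal O(T^{-1/2})$, so the kernel has rank at most one. The same holds whenever $C_\sigma\|\mathbf W^l\|\le\varrho<1$ uniformly.

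## III. MAIN RESULTS

We first bound the spectrum of every admissible family. We then construct a family that nearly attains the bound, and finally specialize both results to Gaussian data.

### A. A Spectral Bound at Every Width

**Theorem 1.** *Let $\mathcal D$ have diameter at most $\Delta$, and let a family be $\tau$-admissible on $\mathcal D$. Its width may depend on $T$. For $1\le k<N$,*
$$\limsup_{T\to\infty}\ \frac1N\sum_{j>k}\lambda_j(\mathbf K_T)\le\frac{4\tau\Delta^2\log_2^2(2k)}{\sqrt k}.\tag{2}$$
*In particular,*
$$\limsup_{T\to\infty}\lambda_{\min}(\mathbf K_T)\le\frac{14\,\tau\Delta^2\log_2^2N}{\sqrt N}.\tag{3}$$

Theorem 1 assumes neither independence of the parameters nor a Gaussian limit, and the law of the parameters may depend on the data. The proof has a geometric step and a probabilistic step. For each realization, all hidden features lie near one subspace. Weak dependence then allows this subspace to be chosen deterministically.

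**Lemma 1.** *Let $\mathbf Z_0,\dots,\mathbf Z_L$ be matrices with $N$ rows and any numbers of columns. Let $\mathbf D_l(i,j)$ be the squared distance between rows $i$ and $j$ of $\mathbf Z_l$, and suppose that*
$$\Delta^2\ge\mathbf D_0(i,j)\ge\mathbf D_1(i,j)\ge\dots\ge\mathbf D_L(i,j)\quad\text{for all }i,j.$$
*For $1\le k<N$, there is a $k$-dimensional subspace $V\subset\mathbb R^N$ containing $\mathbf 1$ such that, for all $l$ and all unit vectors $\boldsymbol v$,*
$$\mathrm{dist}(\mathbf Z_l\boldsymbol v,V)^2\le\mu_k:=\frac{N\Delta^2\log_2(2k)}{2\sqrt k}.$$

*Proof.* Suppose not. Then no subspace of dimension at most $k$ containing $\mathbf 1$ has the stated property. Start from $V=\mathrm{span}\{\mathbf 1\}$. Choose $\mathbf Z_l\boldsymbol v$ at squared distance greater than $\mu_k$ from $V$, and add its normalized residual $\boldsymbol e$ to $V$. This vector satisfies
$$\|\mathbf Z_l^\top\boldsymbol e\|^2\ge\langle\boldsymbol e,\mathbf Z_l\boldsymbol v\rangle^2>\mu_k.$$
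After $k$ such steps and a reordering, we have orthonormal vectors $\boldsymbol e_1,\dots,\boldsymbol e_k\perp\mathbf 1$ and indices $t_1\le\dots\le t_k$ with $\|\mathbf Z_{t_a}^\top\boldsymbol e_a\|^2>\mu_k$.

For $I\subset[k]$, put $\boldsymbol\Pi_I=\sum_{a\in I}\boldsymbol e_a\boldsymbol e_a^\top$. Every $\boldsymbol e\perp\mathbf 1$ satisfies $\boldsymbol e^\top\mathbf D_l\boldsymbol e=-2\|\mathbf Z_l^\top\boldsymbol e\|^2$. With the convention $\mathbf D_{t_{k+1}}=0$, summation by parts gives
$$2k\mu_k<-\sum_{a=1}^k\langle\boldsymbol e_a\boldsymbol e_a^\top,\mathbf D_{t_a}\rangle=-\sum_{a=1}^k\langle\boldsymbol\Pi_{[a]},\mathbf D_{t_a}-\mathbf D_{t_{a+1}}\rangle .$$
The differences on the right are entrywise nonnegative, and in each entry they sum to at most $\Delta^2$. Setting $\boldsymbol\Pi^*(i,j)=\max_a|\boldsymbol\Pi_{[a]}(i,j)|$, we obtain
$$2k\mu_k<\Delta^2\sum_{i,j}\boldsymbol\Pi^*(i,j)\le N\Delta^2\|\boldsymbol\Pi^*\|_F.\tag{4}$$

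We bound the last norm by the dyadic argument of Rademacher and Menshov [8]. Let $g=1+\lfloor\log_2k\rfloor$. Each set $[a]$ is a disjoint union of at most $g$ dyadic intervals. Hence $\boldsymbol\Pi^*(i,j)^2\le g\sum_I\boldsymbol\Pi_I(i,j)^2$, where $I$ ranges over all dyadic intervals contained in $[k]$. Since $\|\boldsymbol\Pi_I\|_F^2=|I|$ and $\sum_I|I|\le gk$, we have $\|\boldsymbol\Pi^*\|_F\le\sqrt k\log_2(2k)$. This contradicts (4). $\square$

***Finishing the Proof of Theorem 1.*** Put $\boldsymbol y_\kappa=(y_\kappa(\boldsymbol x_i))_{i\in[N]}$ and
$$S_{ij}=\frac1T\sum_\kappa\big(y_\kappa(\boldsymbol x_i)-y_\kappa(\boldsymbol x_j)\big)^2.$$
By (1) with $p=2$, we have $\mathrm{Var}(S_{ij})\le5\tau\Delta^4/T$. Some realization with stable-pertinent layers therefore satisfies
$$\sum_{i,j}|S_{ij}-\mathbb ES_{ij}|\le\epsilon_T:=N^2\Delta^2\sqrt{5\tau/T}.$$
Apply Lemma 1 to this realization, taking $\boldsymbol z^l(\boldsymbol x_i)$ as row $i$ of $\mathbf Z_l$. Let $\mathbf P$ be the orthogonal projection onto $V^\perp$, and regard it from now on as a fixed matrix.

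Since $\mathbf P\mathbf 1=0$, all $\boldsymbol u,\boldsymbol u'\in\mathbb R^N$ satisfy
$$\langle\mathbf P\boldsymbol u,\mathbf P\boldsymbol u'\rangle=-\frac12\sum_{i\ne j}\mathbf P(i,j)(u_i-u_j)(u'_i-u'_j).\tag{5}$$
In the chosen realization, $\|\mathbf P\boldsymbol y_\kappa\|^2\le\mu_k$ for every $\kappa$, because $\mathbf 1/\sqrt n$ is a unit vector. Using (5) and $|\mathbf P(i,j)|\le1$, we get
$$\frac1T\sum_\kappa\mathbb E\|\mathbf P\boldsymbol y_\kappa\|^2=-\frac12\sum_{i\ne j}\mathbf P(i,j)\,\mathbb ES_{ij}\le\mu_k+\epsilon_T.\tag{6}$$

Write $\tilde{\boldsymbol y}_\kappa=\boldsymbol y_\kappa-\mathbb E\boldsymbol y_\kappa$, so that
$$\mathrm{tr}(\mathbf P\mathbf K_T)=\frac1T\sum_{\kappa,\kappa'}\mathbb E\langle\mathbf P\tilde{\boldsymbol y}_\kappa,\mathbf P\tilde{\boldsymbol y}_{\kappa'}\rangle.$$
Let $s_0=\lceil\tau\ln k\rceil$. By Cauchy–Schwarz and (6), the terms with $|\kappa-\kappa'|\le s_0$ contribute at most $(2s_0+1)(\mu_k+\epsilon_T)$.

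For the other terms, note that $\sum_{i\ne j}|\mathbf P(i,j)|\le N\|\mathbf I-\mathbf P\|_F=N\sqrt k$. By (5) and (1) with $p=1$, an expectation at lag $s$ is at most $N\sqrt k\,\Delta^2e^{-s/\tau}$. These terms therefore contribute at most
$$2N\sqrt k\,\Delta^2\,\tau e^{-s_0/\tau}\le\frac{2\tau N\Delta^2}{\sqrt k}.$$

As $\mathbf P$ has rank $N-k$, we have $\sum_{j>k}\lambda_j(\mathbf K_T)\le\mathrm{tr}(\mathbf P\mathbf K_T)$. Now (2) follows from $2s_0+1\le3\tau\log_2(2k)$ and $\epsilon_T\to0$. For (3), take $k=\lfloor N/2\rfloor$, so that $k\ge N/3$ and $N-k\ge N/2$. $\square$

### B. A Narrow ReLU Network That Attains the Exponent

Define the separation of the data by
$$\gamma=\min_{i\ne j}\langle\boldsymbol x_i,\boldsymbol x_i-\boldsymbol x_j\rangle .$$
For inputs of equal norm, $\gamma$ is half the smallest squared distance.

**Theorem 2.** *Let $N$ exceed an absolute constant, let $\gamma>0$ and $\tau\ge1$, and let $\mathcal X\supset\mathcal D$ be compact. There is a ReLU family with the following properties.*

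1. *It is $\tau$-admissible on $\mathcal X$, its layers are independent, and its shortcuts are equally spaced.*
2. *Its width does not depend on $T$ and is at most $2d+\Lambda^C$.*
3. *The mean $\mathbb Ef_T$ is constant on $\mathcal X$, and $f_T-\mathbb Ef_T$ converges in law in $\mathcal C(\mathcal X,\mathbb R)$ to a Gaussian process.*
4. *Its NNGP$^{(d)}$ kernel on $\mathcal D$ satisfies*
$$\lambda_{\min}(\mathbf K)\ge\frac{\tau\gamma}{\Lambda^C\sqrt N}.$$

The construction visits about $N$ subsets of the data, each of size about $\sqrt N$, and shows the indicator of each in one coordinate. Every point lies in about $\sqrt N$ of these sets, so keeping all the indicators would make its norm too large. Erasing an indicator, however, lowers the inner products inside its set, which a contraction on a sphere cannot do. We resolve this by nesting the sets in a tree whose siblings share few pairs. All the indicators of the children of a node can then be replaced by a small multiple of the indicator of that node.

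**Lemma 2.** *For all large $N$, there are $m\le\Lambda^C$, an integer $H$, and unit vectors $\boldsymbol v_i^h\in\mathbb R^m$, for $i\in[N]$ and $h\in[H]$, such that*
$$0\le\langle\boldsymbol v_i^1,\boldsymbol v_j^1\rangle\le\dots\le\langle\boldsymbol v_i^H,\boldsymbol v_j^H\rangle<1\qquad(i\ne j).\tag{7}$$
*Moreover, the vector $\boldsymbol\psi_h\in\mathbb R^N$ of first coordinates of $\boldsymbol v_1^h,\dots,\boldsymbol v_N^h$ is nonnegative, and*
$$\frac1H\sum_{h=1}^H\boldsymbol\psi_h\boldsymbol\psi_h^\top\succeq\frac{1}{\Lambda^C\sqrt N}\,\mathbf I.\tag{8}$$

We prove Lemma 2 in terms of Gram matrices. An **$(\alpha,\beta,r)$-chain** on a finite set $S$ is a finite sequence of PSD matrices indexed by $S$ such that:

- every matrix has rank at most $r$ and all diagonal entries equal to $\alpha$;
- every off-diagonal entry lies in $[0,\beta]$ and is nondecreasing along the sequence.

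The chain **displays** $A\subset S$ if one of its matrices satisfies $\mathbf G\succeq\mathbf 1_A\mathbf 1_A^\top$. The next lemma concatenates chains.

**Lemma 3.** *Let $q\ge3$ be prime, and let $|S|=q^\nu$ with $1\le\nu\le\ell\le q$. Let $S_1,\dots,S_Q\subset S$ with $Q\le q^2$. Suppose that each point lies in at most $q$ of these sets, and each pair of distinct points lies in at most $\ell$ of them. If every $S_u$ carries an $(\alpha,\beta,r)$-chain with $\alpha\le q\beta$, then $S$ carries a*
$$\big(3q\beta,\ (\ell+3)\beta,\ r+2q^8\big)\text{-chain}$$
*that displays every set displayed by the given chains.*

The new diagonal $3q\beta$ depends on $\beta$ but not on $\alpha$. Iterating the lemma therefore costs the large factor $q$ only once.

*Proof.* Identify $S$ with the polynomials of degree less than $\nu$ over $\mathbb F_q$, and define
$$\mathbf E(p,p')=q^{-4}\,\big|\{t\in\mathbb F_{q^4}:p(t)=p'(t)\}\big|.$$
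This matrix is a sum of $q^8$ PSD matrices of rank at most one, indexed by the pairs $(t,p(t))$. Its diagonal entries equal one. Its other entries lie in $[0,q^{-3}]$, because distinct polynomials agree at fewer than $\nu\le q$ points.

Put $\delta=3\beta/q^2$. Run through $u=1,\dots,Q$, and for each $u$ through the matrices $\mathbf G$ of the $u$-th chain, extended by zeros. At each step, output
$$\mathbf G'=\mathbf G+\beta\sum_{v<u}\mathbf 1_{S_v}\mathbf 1_{S_v}^\top+(u-1)\delta\,\mathbf 1_S\mathbf 1_S^\top+\mathbf F_u^{1/2}\mathbf E\,\mathbf F_u^{1/2},\tag{9}$$
where the diagonal matrix $\mathbf F_u$ is chosen to make every diagonal entry of $\mathbf G'$ equal to $3q\beta$.

The first three terms have total diagonal at most $\alpha+q\beta+3\beta\le3q\beta$. Thus the entries of $\mathbf F_u$ lie in $[0,3q\beta]$. They depend only on $u$, since all matrices in one chain have the same diagonal. All four terms are PSD, so $\mathbf G'\succeq\mathbf G$ and displayed sets remain displayed. The rank of $\mathbf G'$ is at most $r+q^2+1+q^8\le r+2q^8$.

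Now fix $i\ne j$, and let $n_u$ count the indices $v\le u$ with $i,j\in S_v$. At position $(i,j)$, the sum of the first two terms of (9) lies in $[\beta n_{u-1},\beta n_u]$ and is nondecreasing while $u$ is fixed. The sum of the last two terms lies in $[(u-1)\delta,u\delta]$ and is constant while $u$ is fixed. Both sums are therefore nonnegative and nondecreasing along the whole sequence. Their total is at most $\ell\beta+Q\delta\le(\ell+3)\beta$. $\square$

*Proof of Lemma 2.* Choose a prime $q\in[\Lambda,2\Lambda]$, and put
$$J=\Big\lceil\frac{\ln N}{2\ln q}\Big\rceil,\qquad N_0=q^{2J},\qquad \ell=\lceil33\ln N_0\rceil.$$
Then $N\le N_0<q^2N$. For large $N$, we also have $2J\le\ell\le q$.

*The tree.* Identify a set of size $q^\nu$, where $1\le\nu\le\ell$, with the polynomials of degree less than $\nu$ over $\mathbb F_q$. Its children are the $q^2$ sets $\{p:p(t)=t'\}$, for $t,t'\in\mathbb F_q$. This is the standard polynomial design [9]. Each child has size $q^{\nu-1}$, each point lies in exactly $q$ children, and each pair lies in fewer than $\ell$.

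Start from $[N_0]$ and take children $J$ times. Counted with multiplicity, there are $N_0$ leaves. Each has size $q^J$, and each point lies in exactly $q^J$ of them.

*The displayed sets.* In every leaf, choose $\ell$ independent uniformly random subsets. Call the resulting sets $A_1,\dots,A_H$, where $H=\ell N_0$. A uniformly random subset $A$ of $S$ satisfies $\mathbb E\mathbf 1_A\mathbf 1_A^\top\succeq\frac14\mathrm{diag}(\mathbf 1_S)$. Hence
$$\sum_h\mathbb E\,\mathbf 1_{A_h}\mathbf 1_{A_h}^\top\succeq\frac{\ell q^J}4\,\mathbf I.$$

The matrix Chernoff inequality [10] states the following. If independent PSD matrices of size $N_0$ have norm at most $B$, and their expected sum has smallest eigenvalue at least $\mu$, then their sum has smallest eigenvalue at least $\mu/2$, except with probability at most $N_0e^{-\mu/(8B)}$. Here $B=q^J$, so this probability is at most $N_0e^{-\ell/32}<1$. We may therefore fix sets with
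$$\frac1H\sum_h\mathbf 1_{A_h}\mathbf 1_{A_h}^\top\succeq\frac1{8q^J}\,\mathbf I.\tag{10}$$

*The chain.* On each $A_h$, the all-ones matrix alone is a $(1,1,1)$-chain that displays $A_h$. Apply Lemma 3 in each leaf to its $\ell$ subsets, and then $J$ more times up the tree. The condition $\alpha\le q\beta$ is preserved at every step. We obtain a chain on $[N_0]$ that displays every $A_h$, with
$$\alpha=3q(\ell+3)^J,\qquad\beta=(\ell+3)^{J+1}<\alpha,\qquad r=1+2(J+1)q^8.$$

Choose a matrix $\mathbf G_h$ displaying each $A_h$, and relabel so that these matrices occur in order. Since $0\preceq\mathbf G_h-\mathbf 1_{A_h}\mathbf 1_{A_h}^\top\preceq\mathbf G_h$, the difference has rank at most $r$. Thus $\mathbf G_h/\alpha$ is the Gram matrix of unit vectors in $\mathbb R^{r+1}$ whose first coordinates form $\mathbf 1_{A_h}/\sqrt\alpha$.

Keep only the points of $[N]$. Then (7) holds, and (10) gives (8) with constant $1/(8\alpha q^J)$. Finally, $\ell=\mathcal O(\ln N)$ and $J=\mathcal O(\sqrt{\ln N/\ln\ln N})$. Hence $\alpha,r\le\Lambda^C$, while $q^J<q\sqrt N$. $\square$

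It remains to carry out this motion with a network. Call a map **elementary** if it is linear with norm at most one, or if it is the nearest-point projection onto a closed half-space. The following two lemmas are proved in the appendices.

**Lemma 4.** *Let $0<c<1$. Each of the following can be achieved by a finite composition of elementary maps of $\mathbb R^{2m}$ whose range lies in $\mathbb R^m\times\{0\}$.*

*(i) Transport: send $(\boldsymbol p_i,0)$ to $(c\boldsymbol v_i,0)$ for all $i\in[N]$, where $\boldsymbol p_i,\boldsymbol v_i\in\mathbb R^m$ are any points with*
$$\langle\boldsymbol p_i,\boldsymbol p_i-\boldsymbol p_j\rangle\ge\langle\boldsymbol v_i,\boldsymbol v_i-\boldsymbol v_j\rangle>0\qquad(i\ne j).$$

*(ii) Folding: send $(u_1,u_2,\dots,u_m,0)$ to $c\,(|u_1|,u_2,\dots,u_m,0)$ for all $\boldsymbol u\in\mathbb R^m$.*

**Lemma 5.** *Let $m\ge d$. Let $\Phi_1,\Phi_2,\dots$ be a finite sequence of independent elementary maps of $\mathbb R^{2m}$, each either deterministic or linear. Put $\boldsymbol\zeta^0=(\boldsymbol x/2,0)$ and $\boldsymbol\zeta^t=\Phi_t(\boldsymbol\zeta^{t-1})$. For compact $\mathcal X$ and $0<\epsilon<1$, there are a stable-pertinent ReLU network of width $2m+1$ with independent layers and an index $l_0$ such that*
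$$\mathbf 1^\top\boldsymbol z^{l_0+4t}(\boldsymbol x)=\omega_t\,\mathbf 1^\top\boldsymbol\zeta^t(\boldsymbol x)+a_t\qquad(\boldsymbol x\in\mathcal X)$$
*for every $t$. Here $\omega_t\in[1-\epsilon,1]$ and $a_t$ are deterministic constants.*

***Finishing the Proof of Theorem 2.*** Take the vectors of Lemma 2, padded with zeros so that $m\ge d$. Put $c=2^{-1/(4H)}$ and $w=\lceil\tau/2\rceil$. Fix an orthogonal matrix $\mathbf O$ that sends the first basis vector to $\mathbf 1/\sqrt{2m}$.

We describe a sequence of elementary maps with $H$ stages. At the start of stage $h$, the state will be a deterministic continuous function of $\boldsymbol x$, independent of $T$, with values in $\mathbb R^m\times\{0\}$. At $\boldsymbol x_i$ it will equal $(c_h\boldsymbol v_i^h,0)$, where
$$c_h=c^{2h-1}\sqrt\gamma/2,\qquad\text{so that}\qquad c_h^2\ge\gamma/8.$$
Denote its first coordinate by $\phi_h(\boldsymbol x)$. To reach stage 1, apply Lemma 4(i) to the points $\boldsymbol x_i/2$ and $\sqrt\gamma\,\boldsymbol v_i^1/2$. Its hypothesis follows from (7) and the definition of $\gamma$.

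Stage $h$ contains $\lfloor T/H\rfloor$ or $\lceil T/H\rceil$ of the shortcuts and proceeds as follows.

1. Apply $\mathbf O$.
2. Divide the shortcuts into consecutive blocks of length $w$, the last possibly shorter. Before each block, apply either the identity or the reflection in $\mathbf 1^\perp$, according to an independent fair coin.
3. Apply $\mathbf O^\top$. The state is now the initial state of the stage, up to the sign of its first coordinate.
4. Fold by Lemma 4(ii). This removes the sign. Since $\boldsymbol\psi_h\ge0$, the state at $\boldsymbol x_i$ becomes $(cc_h\boldsymbol v_i^h,0)$.
5. If $h<H$, transport these points to $(c^2c_h\boldsymbol v_i^{h+1},0)$, as (7) permits.

Insert identity maps to make the shortcuts equally spaced, and apply Lemma 5 with $\epsilon=1/(T+1)$. This gives independent stable-pertinent layers of width $2m+1\le2d+\Lambda^C$. At a shortcut $\kappa$ in stage $h$,
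$$y_\kappa(\boldsymbol x)=\sqrt{\frac{2m}{2m+1}}\ \omega_\kappa\,\varepsilon_\kappa\,\phi_h(\boldsymbol x)+a'_\kappa\qquad(\boldsymbol x\in\mathcal X),$$
where $a'_\kappa$ is deterministic and $\omega_\kappa\to1$ uniformly. The sign $\varepsilon_\kappa$ is the product of the coins tossed so far in the stage. These signs are constant on blocks, and are independent and uniform across blocks. In particular, $\mathbb Ef_T$ is constant on $\mathcal X$.

The covariances in (1) vanish for $p=2$, and also for $s\ge w$. For $s<w$, we have $s<\tau/2$, so they are at most $1\le2e^{-s/\tau}$. The family is therefore $\tau$-admissible.

The $H$ sums $T^{-1/2}\sum_{\kappa\in\text{stage }h}\omega_\kappa\varepsilon_\kappa$ are independent. Each has variance tending to $w/H$ and is asymptotically normal by Lindeberg's theorem. Since the functions $\phi_h$ are fixed, $f_T-\mathbb Ef_T$ converges in $\mathcal C(\mathcal X,\mathbb R)$ to a Gaussian process, and its covariances converge as well. By (8), its kernel on $\mathcal D$ satisfies
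$$\mathbf K=\frac{2m}{2m+1}\cdot\frac wH\sum_hc_h^2\,\boldsymbol\psi_h\boldsymbol\psi_h^\top\succeq\frac{\tau\gamma}{32\,\Lambda^C\sqrt N}\,\mathbf I.$$
Enlarging $C$ completes the proof. $\square$

### C. The Optimal Order of the Smallest Eigenvalue

We now return to the data distribution of [1, Theorem 3].

**Theorem 3.** *Let $\boldsymbol x_1,\dots,\boldsymbol x_N$ be i.i.d. with law $\mathcal N(0,\mathbf I_d)$, where $N$ exceeds an absolute constant. Let $\lambda^*(\tau)$ be the supremum of $\lambda_{\min}(\mathbf K)$ over the NNGP$^{(d)}$ kernels of families that are $\tau$-admissible on $\mathcal D$. With probability at least $1-N^2e^{-\Omega(d)}$, for all $\tau\ge1$,*
$$\frac{\tau d}{\Lambda^C\sqrt N}\ \le\ \lambda^*(\tau)\ \le\ \frac{42\,\tau d\log_2^2N}{\sqrt N}.$$

*Proof.* By Bernstein's inequality and a union bound, with the stated probability,
$$\big|\|\boldsymbol x_i\|^2-d\big|\le d/4\quad\text{and}\quad|\langle\boldsymbol x_i,\boldsymbol x_j\rangle|\le d/4\qquad(i\ne j).$$
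Then $\gamma\ge d/2$, and we may take $\Delta^2=3d$. Apply Theorems 1 and 2. $\square$

Thus $\lambda^*(\tau)=\tau dN^{-1/2+o(1)}$. For example, at $N=d^2$ and bounded $\tau$, the smallest eigenvalue is $\mathcal O(\log^2d)$, whereas [1] states $\Theta(d)$. To reach order $d$, a correlation length of $N^{1/2+o(1)}$ shortcuts is necessary and sufficient.

The next consequence does not depend on how the output is normalized.

**Corollary 1.** *Let $\sigma_+$ be the ReLU, and let*
$$K^{(w)}(\boldsymbol x,\boldsymbol x')=\mathbb E_{\boldsymbol g\sim\mathcal N(0,\mathbf I_d)}\big[\sigma_+(\boldsymbol g^\top\boldsymbol x)\,\sigma_+(\boldsymbol g^\top\boldsymbol x')\big]$$
*be the one-hidden-layer NNGP$^{(w)}$ kernel on the unit sphere. If $d\ge8$ and a family is $\tau$-admissible on the sphere for some $\tau$, then its covariance does not converge pointwise to a positive multiple of $K^{(w)}$.*

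*Proof.* For the uniform measure, the integral operator of $K^{(w)}$ has eigenvalue $\Theta(t^{-d-2})$ on the spherical harmonics of even degree $t$ [11, Appendix D]. There are $\Theta(t^{d-1})$ independent harmonics of even degree at most $t$. Its $j$-th eigenvalue is therefore $\Omega(j^{-(d+2)/(d-1)})$.

For i.i.d. uniform inputs, the $j$-th eigenvalue of the kernel matrix, divided by $N$, converges almost surely to the $j$-th eigenvalue of the operator [12]. If the covariance converged as stated, (2) with $k=\lfloor j/2\rfloor$ would make this eigenvalue $\mathcal O(j^{-3/2}\log^2j)$. This is impossible, since $(d+2)/(d-1)<3/2$ for $d\ge8$. $\square$

**Discussions.** First, the Lipschitz bound on the summands does not by itself cause the loss. On the event used in Theorem 3, all distances between inputs are at least $\sqrt d$. Independent random labels $\pm\sqrt d/2$ thus define a 1-Lipschitz function on $\mathcal D$ with covariance $(d/4)\mathbf I$. The factor $N^{-1/2}$ arises because each summed layer is a contraction of the previous one.

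Second, [1] defines the kernel by second moments and allows $n_o$ identical outputs. The second moment differs from $\mathbf K_T$ by a PSD matrix of rank at most one, so its smallest eigenvalue lies between $\lambda_N(\mathbf K_T)$ and $\lambda_{N-1}(\mathbf K_T)$. By (2), our bounds keep their order under that definition. Additional outputs multiply the kernel by $n_o$.

Third, the proof in [1, Appendix B] asserts that the smallest eigenvalue of the layer covariance does not decrease from one layer to the next. Stable-pertinence does not imply this, as a layer with very small parameters shows.

## IV. RELATED WORK

**Kernels Induced by Width and by Depth.** Nguyen *et al.* [4] proved the order $\Theta(d)$ for the smallest eigenvalue of the infinite-width ReLU tangent kernel. The closest work to ours is [1], from which we take the architecture, the norm condition, and the question. Tian *et al.* [13] extended that architecture to a depth-induced tangent kernel, and list [1, Theorem 3] as the available spectral result for NNGP$^{(d)}$. Their tangent kernel is a different object, which we do not study. Loss of the input under iteration is classical [5], and has been analyzed for deep Gaussian processes by Dunlop *et al.* [14] and by Kozdoba and Mannor [15]. Those works concern a fixed layer law. We know of no earlier spectral bound for NNGP$^{(d)}$ that is uniform over layer laws, or of a matching construction.

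**Networks with Norm Constraints.** Anil *et al.* [16] showed that spectral-norm constraints limit what networks with monotone activations can represent exactly. Goujon [6] and Murari *et al.* [7] recently proved that such ReLU networks nevertheless approximate all vector-valued 1-Lipschitz maps. Lemma 4 is a tool of this kind, and we do not claim its mechanism as new. Goujon moves finitely many samples in a doubled space using half-space projections, and Murari *et al.* approximate the absolute value. The rotating path in Appendix A is a damped form of the one used by Bezdek and Connelly [17]. We include proofs because we need exact images and bounded width. These universality results describe what one layer can compute after sufficient depth, while Lemmas 1 and 2 quantify what all layers of one network can compute together.

## V. Conclusions and Prospects

For contracting, weakly dependent layers, the best possible smallest eigenvalue of the depth-induced kernel on Gaussian data is $dN^{-1/2+o(1)}$. Width $2d+N^{o(1)}$ attains this order, and no larger width improves the exponent.

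Two questions remain open. Our bounds differ by a factor $\exp(\mathcal O(\sqrt{\ln N\ln\ln N}))$, and we do not know whether it can be made polylogarithmic. Also, the network of Theorem 2 is very deep, depends on the data, and has layers that are not identically distributed. Theorem 1 still applies to laws chosen before the data are seen, but we have not determined the optimal order in that smaller class.

## References

[1] S.-Q. Zhang, F. Wang, and F.-L. Fan. Neural network Gaussian processes by increasing depth. arXiv:2108.12862.

[2] R. M. Neal. Priors for infinite networks. In *Bayesian Learning for Neural Networks*. Springer, 1996.

[3] J. Lee, Y. Bahri, R. Novak, S. S. Schoenholz, J. Pennington, and J. Sohl-Dickstein. Deep neural networks as Gaussian processes. *ICLR*, 2018.

[4] Q. Nguyen, M. Mondelli, and G. Montúfar. Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. *ICML*, 2021.

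[5] P. Diaconis and D. Freedman. Iterated random functions. *SIAM Review*, 41, 1999.

[6] A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762.

[7] D. Murari, T. Furuya, and C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.

[8] B. S. Kashin and A. A. Saakyan. *Orthogonal Series*. AMS, 1989.

[9] N. Nisan and A. Wigderson. Hardness vs randomness. *J. Comput. Syst. Sci.*, 49, 1994.

[10] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

[11] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 18, 2017.

[12] V. Koltchinskii and E. Giné. Random matrix approximation of spectra of integral operators. *Bernoulli*, 6, 2000.

[13] Y.-M. Tian, S. Liang, S.-Q. Zhang, and F.-L. Fan. Depth-induced NTK: bridging over-parameterized neural networks and deep neural kernels. arXiv:2511.05585.

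[14] M. M. Dunlop, M. A. Girolami, A. M. Stuart, and A. L. Teckentrup. How deep are deep Gaussian processes? *JMLR*, 19, 2018.

[15] M. Kozdoba and S. Mannor. How deep are deep GPs, really? A sharp threshold and a non-Gaussian limit for compositional GPs. arXiv:2606.08218.

[16] C. Anil, J. Lucas, and R. Grosse. Sorting out Lipschitz function approximation. *ICML*, 2019.

[17] K. Bezdek and R. Connelly. Pushing disks apart: the Kneser–Poulsen conjecture in the plane. *J. Reine Angew. Math.*, 553, 2002.

## Appendices

### A. Transport and Folding (Proof of Lemma 4)

(i) Choose $\eta>0$ with $e^{-\eta\pi/2}=c$, and define
$$\boldsymbol\zeta_i(\theta)=e^{-\eta\theta}(\boldsymbol p_i\cos\theta,\ \boldsymbol v_i\sin\theta),\qquad0\le\theta\le\pi/2.$$
Write $P_{ij}=\langle\boldsymbol p_i,\boldsymbol p_i-\boldsymbol p_j\rangle$ and $V_{ij}=\langle\boldsymbol v_i,\boldsymbol v_i-\boldsymbol v_j\rangle$. For $i\ne j$, differentiation gives
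$$e^{2\eta\theta}\langle\boldsymbol\zeta_i',\boldsymbol\zeta_j-\boldsymbol\zeta_i\rangle=(P_{ij}-V_{ij})\sin\theta\cos\theta+\eta\,(P_{ij}\cos^2\theta+V_{ij}\sin^2\theta)\ge\eta V_{ij}>0.\tag{11}$$

Divide $[0,\pi/2]$ into equal steps of length $\delta$. Within a step, advance the points one at a time. To advance point $i$, project onto the half-space
$$\big\{\boldsymbol\zeta:\langle\boldsymbol\zeta-\boldsymbol\zeta_i(\theta+\delta),\ \boldsymbol\zeta_i(\theta+\delta)-\boldsymbol\zeta_i(\theta)\rangle\ge0\big\}.$$
This sends $\boldsymbol\zeta_i(\theta)$ exactly to $\boldsymbol\zeta_i(\theta+\delta)$.

Every other point is currently at $\boldsymbol\zeta_j(\theta)$ or $\boldsymbol\zeta_j(\theta+\delta)$. At either position, the defining inner product equals
$$\delta\,\langle\boldsymbol\zeta_i'(\theta),\boldsymbol\zeta_j(\theta)-\boldsymbol\zeta_i(\theta)\rangle+\mathcal O(\delta^2),$$
uniformly in $i,j,\theta$. By (11), this is positive when $\delta$ is small, so the other points stay fixed. After the last step, point $i$ is at $(0,c\boldsymbol v_i)$. Finish with the linear map $(\boldsymbol u,\boldsymbol u')\mapsto(\boldsymbol u',0)$.

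(ii) Choose an integer $k$ such that $\delta=\pi/(2k)$ satisfies $\cos^k\delta\ge c$. Work in the plane of coordinates $1$ and $m+1$. Initially the points lie on the two rays with angles $0$ and $\pi$.

Suppose that the rays have angles $\theta$ and $\pi-\theta$, where $\theta+\delta\le\pi/2$. Project onto the half-plane of angles $[\theta+\delta,\theta+\delta+\pi]$. This fixes the second ray, and moves the first to angle $\theta+\delta$ while multiplying its lengths by $\cos\delta$. The mirror-image projection then fixes the first ray and moves the second to angle $\pi-\theta-\delta$, with the same factor.

After $k$ rounds, coordinate $m+1$ equals $|u_1|\cos^k\delta$. Finally, move this coordinate to position $1$ with factor $c/\cos^k\delta$, multiply coordinates $2,\dots,m$ by $c$, and set the others to zero. This linear map has norm at most one. $\square$

### B. Implementation by Stable-Pertinent Layers (Proof of Lemma 5)

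*Step 1: weights of norm at most one.* Choose a deterministic $R$ that bounds $\|\boldsymbol\zeta^t(\boldsymbol x)\|$ for all $t$, all $\boldsymbol x\in\mathcal X$, and all realizations. It exists because the random maps do not increase norms. We represent a state $\boldsymbol\zeta$ by the nonnegative vector $\boldsymbol\zeta+R\mathbf 1$.

The first layer has no bias and computes $\sigma((\boldsymbol x,-\boldsymbol x,0)/\sqrt2)$. The second takes the difference of the first two blocks, divides it by $\sqrt2$, and adds $R\mathbf 1$. It thus represents $\boldsymbol\zeta^0=(\boldsymbol x/2,0)$.

A linear map $\mathbf A$ is implemented by one layer with weights $\mathbf A$ and bias $R\mathbf 1-R\mathbf A\mathbf 1$. Projection onto $\{\zeta_1\ge a\}$ is implemented by two layers with identity weights. The first subtracts $R+a$ from the first coordinate, which the ReLU then clips. The second adds $R+a$ back. A general half-space needs an orthogonal layer before and after these two.

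After padding with identity layers, each $\Phi_t$ takes exactly four layers, of which at most one is random. All weight matrices have norm at most one, and all biases have norm at most some deterministic $B$.

*Step 2: absorbing the biases.* Add one neuron $u$, and give it the value $1$ in the first layer by a unit bias. Let $M$ be a large integer. Directly after the first layer, insert $M^2-1$ layers. The $j$-th of them copies the other neurons and applies
$$u\mapsto\frac{\sqrt j\,u+1}{\sqrt{j+1}},$$
which sends $\sqrt j$ to $\sqrt{j+1}$. All augmented matrices so far have norm at most one, and now $u=M$.

Replace every later layer $(\mathbf W,\boldsymbol b)$ by the bias-free layer
$$(\boldsymbol z,u)\mapsto\sigma(\mathbf W\boldsymbol z+\boldsymbol b\,u/M,\ u).$$
It computes the same values, and its norm is at most $1+B/M$. The number of these later layers does not depend on $M$.

*Step 3: strict contraction.* Let $\rho_l\in\{1,1+B/M\}$ be the norm bound just obtained for layer $l$. The product of all $\rho_l$ tends to one as $M\to\infty$. We can therefore choose $M$, and then deterministic numbers $0<\theta_l<1/\rho_l$, with $\prod_l\theta_l\ge1-\epsilon$.

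Multiply the weights of layer $l$ by $\theta_l$ and its bias by $\theta_1\cdots\theta_l$. Its augmented matrix now has norm at most $\theta_l\rho_l<1$. By positive homogeneity of the ReLU, its output is multiplied by $\theta_1\cdots\theta_l$. The layers remain independent. With $l_0=M^2+1$ and $\omega_t=\theta_1\cdots\theta_{l_0+4t}$, we obtain
$$\mathbf 1^\top\boldsymbol z^{l_0+4t}=\omega_t\big(\mathbf 1^\top\boldsymbol\zeta^t+2mR+M\big)$$
on $\mathcal X$, as required. $\square$
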